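\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GA}{G_{\mathrm A}}
\newcommand{\mb}{\mu_{\mathrm{BEC}}}

\title{Erasure Channels Decide Whether Kronecker Products Polarize, but Not Their Scaling Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformations $G_1\otimes\dots\otimes G_n$ with invertible binary factors of arbitrary sizes are considered. A number $\delta(G)$, defined by Gaussian elimination, is shown to control the polarization that a matrix produces on every binary-input memoryless channel, with constants independent of the size of the matrix. It follows that the products polarize all channels if and only if they polarize all erasure channels, and that this happens exactly when $\sum_n\delta(G_n)=\infty$. For powers of one $\ell\times\ell$ matrix, a bounded scaling exponent on erasure channels is shown to imply a scaling exponent $O(\log\ell)$ on all channels. This bound is sharp: there are matrices whose scaling exponent tends to the optimal value $2$ on erasure channels as $\ell\to\infty$, and is of order $\log\ell$ on every other channel.
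\end{abstract}

\section{Introduction}

Ar\i kan's polar codes \cite{Ari} rest on the fact that the Kronecker powers of
\[
\GA=\begin{bmatrix}1&0\\1&1\end{bmatrix}
\]
turn copies of a binary-input discrete memoryless channel (B-DMC) into channels that are mostly either almost noiseless or almost useless. Ar\i kan conjectured that any sufficient mixing of the inputs has this effect. Korada and \c Sa\c so\u glu \cite{KS} settled the case of powers of one invertible matrix $G$: they polarize unless a column permutation makes $G$ upper triangular. They also proposed products of different matrices, for which sufficient conditions were later given in \cite{BBGL}.

The criterion of \cite{KS} does not depend on the channel. Neither does the exponent that governs the error probability \cite{KSU}. Both can therefore be read off from the binary erasure channel (BEC). Less is known about the \emph{scaling exponent}, the number $\mu$ for which the gap to capacity at blocklength $N$ decays as $N^{-1/\mu}$. It is finite for every polarizing matrix \cite{BGNRS}, by an argument whose constants depend on the matrix. Matrices are commonly designed by optimizing its value on the BEC \cite{FV}, where large random matrices approach the optimal value $2$ \cite{FHMV}. On general symmetric channels, the value $2$ is approached in \cite{GRY} by varying the matrix within the recursion, and the value $3$ is approached in \cite{WG} with a single matrix. These results do not say what the behavior of a given matrix on the BEC implies for other channels.

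In this paper we answer this question. Theorem~\ref{thm:step} is a quantitative form of the criterion of \cite{KS} that is uniform over all matrices of all sizes. It yields a necessary and sufficient condition for an arbitrary Kronecker product to polarize all channels (Theorem~\ref{thm:product}), and a bound on the scaling exponent for any channel in terms of the one for the BEC (Theorem~\ref{thm:scaling}). The bound loses a factor $\log\ell$. Theorem~\ref{thm:gap} shows that this loss is real. A matrix can be nearly optimal in both its error exponent and its BEC scaling exponent, and still have an arbitrarily large scaling exponent on \emph{every} channel that is not an erasure channel.

\section{Preliminaries}

For a B-DMC $W$ with uniform input, let $I(W)$ be the mutual information in bits, let $H(W)=1-I(W)$, and let $Z(W)$ be the Bhattacharyya parameter. We have $H\le Z$ and $Z^2\le 2H$ \cite{Ari}. We call $W$ an \emph{erasure channel} if each output either determines the input or leaves it uniform. Such a channel is equivalent to a BEC.

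Let $G$ be an invertible $\ell\times\ell$ matrix over GF(2), $\ell\geq2$, with rows $g_1,\dots,g_\ell$. Let $U$ be uniform on $\{0,1\}^\ell$, and let $Y$ be the result of sending $X=UG$ through $\ell$ copies of $W$. The $j$th \emph{bit-channel} $W^{(j)}$ has input $U_j$ and output $(Y,U_1^{j-1})$. Writing $I^{(j)}=I(W^{(j)})$, we have $\sum_jI^{(j)}=\ell I(W)$. The bit-channels of $\GA$ are denoted by $W^-$ and $W^+$. The bit-channels of a direct sum (a block diagonal matrix) are those of its blocks.

The \emph{partial distance} $D_j$ is the least weight of a word in $g_j+\mathrm{span}(g_{j+1},\dots,g_\ell)$. It is shown in \cite{KSU} that
\begin{equation}\label{eq:Z}
Z(W^{(j)})\le 2^\ell Z(W)^{D_j},
\end{equation}
and that the error exponent of $G$ is $\beta(G)=\frac1\ell\sum_j\log_\ell D_j\le1$.

\begin{observation}
Replace $W$ by the symmetric channel that adds a uniform bit to its input, sends the sum through $W$, and reveals the added bit. For every matrix this leaves all $I^{(j)}$ unchanged. It also preserves the property of being, or not being, an erasure channel.
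\end{observation}

We therefore assume in all proofs that $W$ is symmetric. Its bit-channels are then symmetric, and $W^{(j)}$ may be analyzed by setting $U_1^{j-1}=0$ \cite{Ari,KS}.

For $S\subseteq[\ell]=\{1,\dots,\ell\}$, let $P(S)$ be the set of $j$ for which the restriction of $g_j$ to $S$ is not spanned by the restrictions of $g_{j+1},\dots,g_\ell$.

\begin{observation}
If $j\in P(S)$, then $U_j$ is a function of $(U_1^{j-1},X_S)$. Otherwise it is independent of this pair. The set $P(S)$ increases with $S$, and $|P(S)|=|S|$.
\end{observation}

Let $S_\epsilon$ be the random set that omits each coordinate independently with probability $\epsilon$. The bit-channels of BEC$(\epsilon)$ are erasure channels, with erasure probabilities $f_j(\epsilon)=\Pr[j\notin P(S_\epsilon)]$. The $f_j$ are increasing polynomials with $f_j(0)=0$, $f_j(1)=1$ and $\sum_jf_j(\epsilon)=\ell\epsilon$.

\section{Polarization}

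Split the columns of $G$ at random into two sets, and count the bits that can be recovered from each set alone. That is, define
\[
\delta(G)=\frac1\ell\,\E\,|P(S)\cap P(S^c)|,\qquad S=S_{1/2}.
\]
Since $|P(S)|+|P(S^c)|=\ell$, as many indices lie in neither set as in both. In particular $\delta(G)\le\frac12$. We write $\delta$ for $\delta(G)$ when the matrix is clear.

\begin{theorem}\label{thm:step}
There is an absolute constant $c>0$ such that the following hold for every invertible $G$ and every B-DMC $W$.
\begin{itemize}
\item[i.] With $\phi(x)=\sqrt{x(1-x)}$,
\[
\frac1\ell\sum_j\phi(I^{(j)})\le\big(1-c\,\delta(G)\big)\,\phi(I(W)).
\]
\item[ii.] If $H(W)>0$, then
\[
\frac1\ell\sum_j|I^{(j)}-I(W)|\le\frac{12\,\delta(G)}{H(W)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:KS}
If $G$ is upper triangular, then $P(S)=S$ and $\delta=0$. Call $G$ \emph{polarizing} if no column permutation makes it upper triangular. By \cite[Lemma 1]{KS}, a polarizing matrix has $f_j(\epsilon)=\epsilon^k$ for some $j$ and some $k\ge2$. This $j$ lies in $P(S)\cap P(S^c)$ with probability at least $\frac12$, so $\delta\ge1/(2\ell)$. Equality holds for the direct sum of $\GA$ and an identity matrix.
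\end{remark}

Theorem~\ref{thm:step} will follow from the two lemmas below. The first says that when $\delta$ is small, the recovery of a typical bit on the BEC depends on a single coordinate. Its proof uses a simple monotone variant of the Friedgut--Kalai--Naor theorem \cite{FKN}.

\begin{lemma}\label{lem:pivot}
There are coordinates $i_1,\dots,i_\ell$, not necessarily distinct, for which
\[
d_j(\epsilon)=\Pr[j\in P(S_\epsilon\setminus\{i_j\})]+\Pr[j\notin P(S_\epsilon\cup\{i_j\})]
\]
satisfies $\frac1\ell\sum_jd_j(\epsilon)\le3\delta/\min\{\epsilon,1-\epsilon\}$ for all $\epsilon\in(0,1)$.
\end{lemma}

Note that $1-d_j(\epsilon)$ is the probability that $i_j$ is pivotal for the event $j\in P(S_\epsilon)$.

\begin{proof}
Encode $S$ by $x\in\{\pm1\}^\ell$, with $x_i=1$ for $i\in S$. Let $s_j(x)=1$ if $j\in P(S)$ and $s_j(x)=-1$ otherwise, and let $\hat s_j(A)$ be the Fourier coefficients of $s_j$ under the uniform measure. Since $s_j$ is monotone, $\hat s_j(\{i\})$ is the probability that $i$ is pivotal, and \cite[Chapter 2]{OD}
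\[
\sum_i\hat s_j(\{i\})=\sum_A|A|\hat s_j(A)^2=1-a_j+b_j,
\]
where $a_j=\hat s_j(\emptyset)^2$ and $b_j=\sum_{|A|\ge2}(|A|-1)\hat s_j(A)^2$. The identity $|P(S)|=|S|$ reads $\sum_js_j(x)=\sum_ix_i$. Hence $\sum_j\sum_i\hat s_j(\{i\})=\ell$, and so $\sum_ja_j=\sum_jb_j$. Also,
\[
\sum_ja_j\le\sum_j\sum_{|A|\text{ even}}\hat s_j(A)^2=\sum_j\Pr[s_j(x)=s_j(-x)]=2\delta\ell .
\]
Choose $i_j$ to maximize $\hat s_j(\{i\})$, and call the maximum $M_j\le1$. Then
\[
1-a_j-b_j\le\sum_i\hat s_j(\{i\})^2\le M_j(1+b_j)\le M_j+b_j .
\]
Thus $d_j(\frac12)=1-M_j\le a_j+2b_j$, and $\sum_jd_j(\frac12)\le6\delta\ell$.

Let $p(\epsilon)$ and $q(\epsilon)$ be the sums over $j$ of the first and the second term of $d_j(\epsilon)$. Conditioning on whether $i_j\in S_\epsilon$ gives
\[
(1-\epsilon)\ell=\E|P(S_\epsilon)|=\epsilon p(\epsilon)+(1-\epsilon)(\ell-q(\epsilon)).
\]
Therefore $p+q=q/\epsilon=p/(1-\epsilon)$, and in particular $p(\frac12)=q(\frac12)\le3\delta\ell$. The lemma follows because $q$ is nondecreasing and $p$ is nonincreasing.
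\end{proof}

We next compare $W$ with an erasure channel on every subset of the coordinates. Let $a=\min\{I(W),H(W)\}$, and assume $a>0$. If $I(W)\le\frac12$, put
\[
F_j(S)=\tfrac1a\,I(U_j;Y_S\mid U_1^{j-1}),\qquad \varphi_j(S)=\mathbf 1\{j\in P(S)\}.
\]
If $I(W)>\frac12$, put
\[
F_j(S)=\tfrac1a\,H(U_j\mid Y_S,X_{S^c},U_1^{j-1}),\qquad \varphi_j(S)=\mathbf 1\{j\notin P(S^c)\}.
\]
Let $r_j=F_j([\ell])$, so that $ar_j$ equals $I^{(j)}$ in the first case and $1-I^{(j)}$ in the second.

\begin{lemma}\label{lem:halves}
There is an absolute constant $\theta\in(0,1)$ such that in both cases, for all $S$ and $j$,
\begin{itemize}
\item[i.] $0\le F_j(S)\le r_j$, and $\sum_jF_j(S)=|S|=\sum_j\varphi_j(S)$;
\item[ii.] $F_j(S)=0$ if $\varphi_j(S)=0$, and $F_j(S)\le1$ if $\varphi_j(S\setminus\{i\})=0$ for some $i$;
\item[iii.] if $F_j(S)\ge1-\theta$ and $F_j(S^c)\ge1-\theta$, then $r_j\ge1+\theta$.
\end{itemize}
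\end{lemma}

Part iii takes the place of the equivalence between $W^{(j)}$ and a repetition channel in \cite{KS}. Estimating a bit from several sets of outputs is also the starting point of \cite{RP,AS}.

\begin{proof}
Part i follows from data processing and the chain rule. The first claim of part ii is immediate, so for the second we may take $i\in S$. In the first case $U_j$ is independent of $(X_{S\setminus\{i\}},U_1^{j-1})$, and hence
\begin{equation}\label{eq:one}
aF_j(S)\le I(U_j;X_{S\setminus\{i\}},Y_i\mid U_1^{j-1})=I(U_j;Y_i\mid X_{S\setminus\{i\}},U_1^{j-1})\le I(W).
\end{equation}
In the second case $U_j$ is a function of $(X_i,X_{S^c},U_1^{j-1})$, and hence $aF_j(S)\le H(X_i\mid Y_i)=H(W)$.

For part iii, take $\eta$ from Lemma~\ref{lem:combine} in the Appendix, and choose $\theta>0$ with $(1+\eta)(1-\theta)\ge1+\theta$. Set $U_1^{j-1}=0$. Then $X$ is uniform on $\mathcal C=\mathrm{span}(g_j,\dots,g_\ell)$, and $U_j=u(X)$ for a linear form $u$.

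Consider the first case. Let $x\cdot y$ be the result of applying the output symmetry of $W$ to $y$ at the positions where $x_i=1$. We can write $Y=X\cdot Y^0$, where $Y^0$ is independent of $X$ and has independent entries. The function $\Theta_S(y)=\E[(-1)^{U_j}\mid Y_S=y_S]$ satisfies $\Theta_S(x\cdot y)=(-1)^{u(x)}\Theta_S(y)$ for $x\in\mathcal C$. Thus
\[
\Theta_S(Y)=(-1)^{U_j}\Theta_S(Y^0),\qquad\Theta_{S^c}(Y)=(-1)^{U_j}\Theta_{S^c}(Y^0)
\]
are the outputs of two independent symmetric channels with input $U_j$. Being sufficient statistics, they have mutual informations $aF_j(S)$ and $aF_j(S^c)$ with $U_j$. Lemma~\ref{lem:combine}.ii gives $ar_j\ge(1+\eta)(1-\theta)a$.

In the second case, let $\mathcal C_S$ be the subcode of words supported in $S$. Write $X=X^0+X'+X''$, with independent summands uniform on $\mathcal C$, $\mathcal C_S$ and $\mathcal C_{S^c}$. Then
\[
ar_j\ge H(u(X')+u(X'')\mid Y,X^0).
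\]
Given $X^0=x^0$, the pairs $(u(X'),Y_S)$ and $(u(X''),Y_{S^c})$ are independent. Conditioning on $X_{S^c}$ makes $X$ uniform on a coset of $\mathcal C_S$, and all cosets are equivalent by symmetry. Therefore $H(u(X')\mid Y_S,X^0=x^0)=aF_j(S)$, and likewise for $S^c$. The claim follows from Lemma~\ref{lem:combine}.iii.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
i. We may assume $a>0$. Let $S=S_{1/2}$. In both cases we have $\E\sum_j\varphi_j(S)\varphi_j(S^c)=\delta\ell$ and $\E\varphi_j(S\setminus\{i_j\})\le d_j(\frac12)$. Let $\mathcal B=\{j:r_j\ge1+\theta\}$. For $j\notin\mathcal B$, Lemma~\ref{lem:halves}.iii gives
\[
\theta\varphi_j(S)\varphi_j(S^c)\le(\varphi_j(S)-F_j(S))_++(\varphi_j(S^c)-F_j(S^c))_+ .
\]
Parts i and ii of the same lemma give
\[
\sum_j(\varphi_j(S)-F_j(S))_+=\sum_j(F_j(S)-\varphi_j(S))_+\le\sum_j(r_j-1)_+\,\varphi_j(S\setminus\{i_j\}).
\]
Taking expectations, we obtain
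\[
\theta(\delta\ell-|\mathcal B|)\le2\sum_j(r_j-1)_+\,d_j(\tfrac12).
\]
Let $\zeta=\theta/24$ and $\Sigma=\sum_{j:\,r_j>1+\zeta}(r_j-1)$. By Lemma~\ref{lem:pivot} and $d_j\le1$, the right side is at most $2\Sigma+12\zeta\delta\ell$. Since $\theta|\mathcal B|\le\Sigma$, we conclude that
\begin{equation}\label{eq:mass}
\Sigma\ge\theta\delta\ell/6 .
\end{equation}
Now average the identity
\[
\phi(x)=\frac{x(1-a)+a(1-x)}{2\phi(a)}-\frac{\big(\sqrt{x(1-a)}-\sqrt{a(1-x)}\big)^2}{2\phi(a)}
\]
over the points $x=ar_j$, whose mean is $a$. The first term averages to $\phi(a)$. When $r_j>1+\zeta$, the subtracted term is at least
\[
\tfrac12\phi(a)(\sqrt{r_j}-1)^2\ge\tfrac1{10}\zeta\,\phi(a)(r_j-1).
\]
By \eqref{eq:mass} and $\phi(x)=\phi(1-x)$, the claim holds with $c=\theta^2/1440$.

ii. Let $\epsilon=H(W)^2/2$. By the Cauchy--Schwarz inequality,
\[
\sum_y\min\{W(y|0),W(y|1)\}\ge Z(W)^2/2\ge\epsilon,
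\]
so $W$ is a degraded version of BEC$(\epsilon)$. Upgrade all coordinates other than $i_j$ to BEC$(\epsilon)$. Unless $j\in P(S_\epsilon\setminus\{i_j\})$, the resulting information about $U_j$ is at most $I(W)$, by the last two steps of \eqref{eq:one}. Hence $I^{(j)}\le I(W)+H(W)d_j(\epsilon)$. Lemma~\ref{lem:pivot} now gives
\[
\frac1\ell\sum_j|I^{(j)}-I(W)|=\frac2\ell\sum_j(I^{(j)}-I(W))_+\le\frac{6\delta H(W)}{\epsilon}=\frac{12\delta}{H(W)}.\qedhere
\]
\end{proof}

\section{Convergence}

Let $G_1,G_2,\dots$ be invertible matrices of sizes $\ell_1,\ell_2,\dots$. Put $W_0=W$, and let $W_n$ be a uniformly chosen bit-channel of $G_n$ applied to $W_{n-1}$. Then $W_n$ is a uniformly chosen bit-channel of $G_1\otimes\dots\otimes G_n$. Write $I_n,H_n,Z_n$ for its parameters. The process $I_n$ is a bounded martingale. We say that the sequence \emph{polarizes} $W$ if its limit lies in $\{0,1\}$ almost surely.

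\begin{theorem}\label{thm:product}
Let $\Delta_n=\sum_{k\le n}\delta(G_k)$.
\begin{itemize}
\item[i.] For every B-DMC, $\E\sqrt{I_nH_n}\le e^{-c\Delta_n}$.
\item[ii.] If $a=\min\{I(W),H(W)\}>0$ and $\Delta_n\le a^2/100$, then $\Pr[\,|I_n-I(W)|<a/2\,]\ge\frac12$.
\item[iii.] The following are equivalent: the sequence polarizes every B-DMC; it polarizes every BEC; it polarizes every binary symmetric channel (BSC); $\Delta_n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Part i follows by iterating Theorem~\ref{thm:step}.i.

For part ii, stop the process when first $|I_k-I(W)|\ge a/2$. Before that time $H_k\ge a/2$. By Theorem~\ref{thm:step}.ii, the absolute increments of the stopped process up to time $n$ have expected sum at most $24\Delta_n/a$. By Markov's inequality, the process has stopped by time $n$ with probability at most $48\Delta_n/a^2<\frac12$.

For part iii, if $\Delta_n\to\infty$, then every channel is polarized by part i. Otherwise choose $k$ with $\sum_{n>k}\delta(G_n)\le1/400$, and fix a bit-channel at level $k$. As $W$ runs through the BECs, or through the BSCs, the mutual information of this bit-channel moves continuously from $1$ to $0$. It therefore equals $\frac12$ for some $W$. By part ii, at every later level at least half of its descendants have mutual information in $(\frac14,\frac34)$. So this $W$ is not polarized.
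\end{proof}

Together with Remark~\ref{rem:KS}, this gives the exact restriction on sizes that is needed for the mixed products proposed in \cite{KS}.

\begin{corollary}
Every sequence of polarizing matrices of sizes $\ell_1,\ell_2,\dots$ polarizes all B-DMCs if and only if $\sum_n1/\ell_n=\infty$.
\end{corollary}

Now let all factors equal one polarizing matrix $G$, and let $N=\ell^n$. Sending information over the bit-channels with entropy at most $N^{-2}$ gives a code of rate $R_n=\Pr[H_n\le N^{-2}]$. Its error probability under successive cancellation decoding is at most $1/N$. The \emph{scaling exponent} $\mu(G,W)$ is the infimum of those $\mu>0$ for which $I(W)-R_n\le O(N^{-1/\mu})$. We define $\mb(G)$ in the same way, with the bound required to hold uniformly over all BECs. Treating the cases $H_n\le N^{-2}$ and $H_n>N^{-2}$ separately, we find that for $0<\alpha\le1$,
\begin{equation}\label{eq:gap}
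\E[I_nH_n]-2N^{-2}\le I(W)-R_n\le N^{2\alpha}\,\E[(I_nH_n)^\alpha].
\end{equation}

\begin{theorem}\label{thm:scaling}
There are absolute constants $C,C'$ such that for every polarizing $\ell\times\ell$ matrix $G$ and every B-DMC $W$,
\[
\mu(G,W)\le\frac{C\ln\ell}{\delta(G)}\le C'\,\mb(G)\,\ln\big(2\mb(G)\big)\,\ln\ell .
\]
\end{theorem}

The first inequality follows from Theorem~\ref{thm:product}.i by a two-stage argument of the usual kind \cite{BGNRS,HAU}. The second uses an entropy form of the Lyapunov exponent bound of \cite{HAU}.

\begin{proof}
If $D_j=1$, then $j$ never lies in both $P(S)$ and $P(S^c)$. So at least $\delta\ell$ rows have $D_j\ge2$. Let $L_t=\log_2(1/Z_t)$, and choose $h_0>0$ so that $H_t\le h_0$ implies $L_t\ge8\ell/\delta$. When $H_t\le h_0$ and row $j$ is chosen next, \eqref{eq:Z} gives $L_{t+1}\ge(1-\delta/8)D_jL_t$. Therefore
\[
\E[1/L_{t+1}\mid W_0,\dots,W_t]\le\frac{1-\delta/2}{1-\delta/8}\cdot\frac1{L_t}\le\frac{e^{-\delta/4}}{L_t}\qquad\text{when }H_t\le h_0 .
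\]
Let $k=\lfloor n/2\rfloor$, and let $\mathcal E$ be the event that $H_t\le h_0$ for $k\le t\le n$. Iterating gives $\E[\mathbf 1_{\mathcal E}/L_n]\le e^{-\delta n/8}$. Since $H_n>N^{-2}$ implies $L_n<2\log_2N$,
\[
\Pr[\mathcal E]-R_n\le2e^{-\delta n/8}\log_2N .
\]
By the maximal inequality for the martingale $H_t$,
\[
I(W)-\Pr[\mathcal E]\le\E\min\{I_k,H_k/h_0\}\le\E\sqrt{I_kH_k/h_0}\le e^{-c\delta k}/\sqrt{h_0}.
\]
Hence $I(W)-R_n\le O(e^{-c\delta n/2})$, uniformly in $W$. This proves the first inequality with $C=2/c$.

For the second, let $\Lambda=\frac1\ell\sum_j\int_0^1f_j'\ln f_j'$. Since $f_j'\geq0$ and $\sum_jf_j'=\ell$, we have $f_j'\le\ell$ and $\Lambda\le\ln\ell$. Moreover, for any increasing polynomial $f$ from $[0,1]$ onto itself,
\[
\frac1\ell\sum_j\int_0^1(f_j\circ f)'\ln(f_j\circ f)'=\Lambda+\int_0^1f'\ln f' .
\]
On BEC$(\epsilon)$ we have $H_n=f(\epsilon)$, where $f$ is a random composition of $n$ of the $f_j$. Thus $\E\int f'\ln f'=n\Lambda$. For fixed $f$, let $T,T'$ be independent with distribution function $f$. A random variable with $\E|T-t|=b$ has differential entropy at most $\ln(2eb)$. Hence
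\[
\int_0^1f(1-f)=\tfrac12\,\E|T-T'|\ge\frac1{4e}\exp\Big(-\int_0^1f'\ln f'\Big).
\]
By Jensen's inequality, $\int_0^1\E[I_nH_n]\,d\epsilon\ge e^{-n\Lambda}/(4e)$. It follows from \eqref{eq:gap} that
\[
1/\mb(G)\le\Lambda/\ln\ell\le1 .
\]

It remains to bound $\Lambda$. The function $x\ln x-x+1$ is at most $1-x$ on $[0,1]$, and at most $(x-1)\ln\ell$ on $[1,\ell]$. By the Margulis--Russo formula, $f_j'$ is the sum of the pivotal probabilities of all coordinates, so $f_j'\ge1-d_j$. Using Lemma~\ref{lem:pivot},
\begin{align*}
\Lambda&\le(1+\ln\ell)\int_0^1\frac1\ell\sum_j(1-f_j')_+\\
&\le2(1+\ln\ell)\Big(\delta+\int_\delta^{1/2}\frac{3\delta}\epsilon\,d\epsilon\Big)\le15\,\delta\ln(1/\delta)\ln\ell .
\end{align*}
So $y=1/\delta$ satisfies $y\le15\mb\ln y$. Since $\ln y\le\sqrt y$, we get $y\le(15\mb)^2$, and then $y\le30\mb\ln(15\mb)\le120\mb\ln(2\mb)$.
\end{proof}

\begin{corollary}
If $0<I(W)<1$, then the largest value of $\mu(G,W)$ among polarizing $\ell\times\ell$ matrices is of order $\ell\ln\ell$ as $\ell\to\infty$.
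\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:scaling} and Remark~\ref{rem:KS}. For the direct sum of $\GA$ and an identity matrix, $W_n$ is equivalent to $W$ with probability at least $(1-2/\ell)^n$. The lower bound then follows from \eqref{eq:gap}.
\end{proof}

\section{Separation}

We now show that the factor $\ln\ell$ in Theorem~\ref{thm:scaling} is necessary.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c'>0$ such that for every $\xi>0$ and all sufficiently large $\ell$, some polarizing $\ell\times\ell$ matrix $G$ satisfies
\begin{itemize}
\item[i.] $\mb(G)\le2+\xi$ and $\beta(G)\ge1-\xi$;
\item[ii.] $\mu(G,W)\ge c'\ln\ell$ for every B-DMC $W$ that is not an erasure channel.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:scaling}, for $\xi\le1$ the exponent in part ii is also at most a constant times $\ln\ell$.

The construction uses the fact that, among channels with a given $H(W)$, the erasure channel has the largest $H(W^-)$. Two random codes can thus be arranged so that the outcome ``the first is decodable and the second is not'' never occurs on a BEC. We use this outcome to switch on a transformation of bounded size, which produces further channels that are far from erasure channels.

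To measure this distance, let $\Theta=\E[(-1)^X\mid Y]$ for one use of $W$ with uniform input $X$. Define
\[
Z_s(W)=\sum_yW(y|0)^{1-s}W(y|1)^s,\qquad\sigma(W)=Z_{1/4}(W)-Z_{1/2}(W).
\]
For symmetric $W$ we have $Z_s(W)=\E z_s(\Theta)$, where $z_s(x)$ is the even part of $(1+x)^{1-s}(1-x)^s$. Thus $\sigma(W)=\E\psi(\Theta)$ for an even continuous function $\psi$ that vanishes at $0$ and $\pm1$. Let $\mathcal S$ be the set of symmetric channels with $\sigma(W)\ge0.03$, and let $\chi(x)=2x-x^2$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:regen}
There are absolute constants $n_0$ and $\gamma>0$ with the following properties.
\begin{itemize}
\item[i.] If $W$ is symmetric and not an erasure channel, then for some $n\ge1$ one of its bit-channels under $\GA^{\otimes n}$ has $\sigma\ge0.06$. If $W\in\mathcal S$, one can take $n\le n_0$.
\item[ii.] If $W\in\mathcal S$, then $H(W^-)\le\chi(H(W))-\gamma$ and $I(W)H(W)\ge\gamma$.
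\end{itemize}
\end{lemma}

\paragraph{The matrix.} We specify a matrix by listing $U_1,U_2,\dots$ as linear forms in $X$. Any list that spans all forms may be used, after deleting the forms spanned by their predecessors. A deleted form has conditional entropy zero on every channel, and its deletion does not affect the other bit-channels.

Let $J$ be the direct sum of $\GA,\dots,\GA^{\otimes n_0}$, let $\ell_0$ be its size, and let $\kappa=\gamma/11$. Let $m$ be large. For each multiple $t$ of $\kappa$ in $[5\kappa,1-2\kappa]$ we build a block of size $3m$. Put
\[
r=\chi(t-\kappa)-2\kappa\ge2\kappa,\qquad m_1=\lfloor rm\rfloor,\qquad m_2=\lfloor tm\rfloor,\qquad k=\ell_0\lfloor\kappa m/\ell_0\rfloor .
\]
The coordinates of the block are divided into a set $A$ of $m$ pairs and a set $B$ of $m$ single coordinates. Let $V\in\{0,1\}^m$ consist of the sums of $X$ over the pairs in $A$. Fix $B_0\subset B$ of size $k$. Let $T_1,\dots,T_k$ be the forms in $X_{B_0}$ that specify the direct sum of $k/\ell_0$ copies of $J$. Draw three sequences of independent uniformly random forms:
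\[
a_1,\dots,a_{m_1+k}\ \text{ in }V,\qquad b_1,\dots,b_{m_2}\ \text{ in }X_B,\qquad e_1,\dots,e_{4m}\ \text{ in }X_{A\cup B}.
\]
The block is specified by the following four groups of forms, in this order:
\begin{equation}\label{eq:list}
(a_j)_{j\le m_1};\qquad(b_j)_{j\le m_2};\qquad(T_j+a_{m_1+j})_{j\le k};\qquad(e_j)_{j\le4m}.
\end{equation}
The list spans all forms with probability at least $1-2^{-m}$.

Let $G$ be the direct sum of these blocks, one copy of $\GA$, and an identity matrix. There are at most $1/\kappa$ values of $t$, so every large size $\ell$ is obtained with an identity matrix of bounded size, and $\ell\le4m/\kappa$. The block $\GA$ makes $G$ polarizing. Theorem~\ref{thm:gap} will follow from the next two lemmas.

\begin{lemma}\label{lem:fast}
Fix $0<\alpha\le\kappa$. With probability tending to $1$ as $\ell\to\infty$, we have $\beta(G)\ge1-2\alpha$ and
\begin{equation}\label{eq:fast}
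\frac1\ell\sum_j\big(f_j(\epsilon)(1-f_j(\epsilon))\big)^\alpha\le\ell^{-1/2+3\alpha}\big(\epsilon(1-\epsilon)\big)^\alpha\qquad\text{for all }\epsilon\in[0,1].
\end{equation}
\end{lemma}

A bound of the form \eqref{eq:fast} is proved for fully random matrices in \cite{FHMV}.

\begin{proof}
Consider one block, and let $E$ be its set of erased coordinates. A bit is erased exactly when the restriction of its form to $E$ is not spanned by the restrictions of the earlier forms. After restriction to $E$, each of the three random sequences consists of independent uniform vectors in a space of some dimension $\rho(E)$:
\begin{itemize}
\item for $(a_j)$, the dimension is the number of pairs that meet $E$;
\item for $(b_j)$, it is $|E\cap B|$;
\item for $(e_j)$, taken modulo the first three groups, it is $|E|$ minus the rank of those groups on $E$.
\end{itemize}
Each $\rho(E)$ changes by at most $1$ when a coordinate is added to $E$.

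Let $s=\lceil m^{1/2+\alpha}\rceil$. Call $E$ \emph{good} if, in each sequence, the vectors with index at most $\rho(E)-s$ are linearly independent, and the first $\rho(E)+s$ vectors, if there are that many, span the space. A fixed $E$ fails to be good with probability at most $6\cdot2^{-s}$. By Markov's inequality, with probability tending to $1$, for every $w$ at most a fraction $2^{-s/2}$ of the sets of size $w$ fail to be good. Fix forms with this property.

Now let $E$ be the erasure set of BEC$(\epsilon)$. Call a probability \emph{negligible} if it is at most $\exp(-\Omega(m^{2\alpha}))$ uniformly in $\epsilon$. By the bounded differences inequality, outside an event of negligible probability, $E$ is good and all three dimensions satisfy $|\rho(E)-\E\rho|\le s$. Consider such an $E$. In each sequence, a vector with index at most $\E\rho-2s$ is not spanned by its predecessors, while a vector with index above $\E\rho+2s$ is. This determines whether the bit is erased for all but $O(s)$ fixed members of the first, second and fourth groups.

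We claim that the $j$th bit of the third group is erased exactly when $a_{m_1+j}$ is not spanned on $E$ by $a_1,\dots,a_{m_1+j-1}$.
\begin{itemize}
\item If $\epsilon\le t-\kappa$, then $|E\cap B|\le m_2-s$. The second group therefore spans all forms on $E\cap B$, and the terms $T_j$ can be ignored.
\item If $\epsilon>t-\kappa$, then $\chi(\epsilon)\ge r+2\kappa$, so at least $m_1+k+s$ pairs meet $E$. All the $a_j$ are then linearly independent on $E\cap A$, and every bit of the third group is erased.
\end{itemize}
This proves the claim. Consequently, for each $\epsilon$, the quantity $\min\{f_j,1-f_j\}$ is negligible for all but $O(s)$ rows of $G$. The left side of \eqref{eq:fast} is thus $O(\ell^{-1/2+\alpha})$, uniformly in $\epsilon$. With $\epsilon_0=1/(4\ell)$, its ratio to $(\epsilon(1-\epsilon))^\alpha$ is $O(\ell^{-1/2+2\alpha})$ on $[\epsilon_0,1-\epsilon_0]$.

If $\epsilon<\epsilon_0$, then the probability of a nonempty erasure pattern is at most $\frac43\epsilon/\epsilon_0$ times its probability at $\epsilon_0$. Since $f_j(\epsilon_0)\le\frac14$, the ratio $f_j(1-f_j)/(\epsilon(1-\epsilon))$ is at most twice its value at $\epsilon_0$. The case $\epsilon>1-\epsilon_0$ is symmetric. This proves \eqref{eq:fast} for large $\ell$.

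Finally, consider the first $\lceil\alpha m\rceil$ forms of each random sequence. By the Gilbert--Varshamov argument, with probability tending to $1$ they define three codes of minimum distance $\Omega(m)$, in the variables $V$, $X_B$ and $X_{A\cup B}$. Take any other form in \eqref{eq:list}, and a word on which this form is $1$ and all earlier forms vanish. The word gives a nonzero codeword of one of the three codes, so its weight is $\Omega(m)$. Hence $D_j=\Omega(\ell)$ for all but a fraction $\alpha+o(1)$ of the rows, and $\beta(G)\ge1-2\alpha$ for large $\ell$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $b=\kappa^2/(8\ell_0)$. With probability tending to $1$ as $\ell\to\infty$, for every $W\in\mathcal S$ at least $b\ell$ of the bit-channels of $G$ belong to $\mathcal S$.
\end{lemma}

\begin{proof}
Consider one block, and let $S_1$ and $S_2$ be the values of its first and second groups. We first show that with probability tending to $1$, uniformly over symmetric channels $W$,
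\begin{align}
H(V\mid Y_A,S_1)&=o(m)&&\text{if }H(W^-)\le r-\kappa,\label{eq:dec}\\
H(S_2\mid Y_B,X_{B_0})&=m_2-o(m)&&\text{if }H(W)\ge t+2\kappa.\label{eq:hash}
\end{align}
Suppose that a uniform vector $X'$ of length $m'$ is observed as $Y'$ through a symmetric channel $Q$, and let $M$ be a matrix. For a given $H(Q)$, Lemma~\ref{lem:combine}.i shows that $H(X'\mid Y',MX')$ is largest when $Q$ is a BSC. Equivalently,
\[
H(MX'\mid Y')=m'H(Q)-H(X'\mid Y',MX')
\]
is then smallest. Both quantities increase with the crossover probability of the BSC. Since $V$ is observed through $W^-$, it suffices to verify each of \eqref{eq:dec} and \eqref{eq:hash} for one BSC.

In \eqref{eq:dec}, the noise has entropy $(r-\kappa)m$ and there are $\lfloor rm\rfloor$ random parities. They determine the noise with probability tending to $1$, by the coding theorem for random linear codes. In \eqref{eq:hash}, the noise on $B\setminus B_0$ has entropy $(m-k)(t+2\kappa)\ge(t+\kappa)m$ and there are $\lfloor tm\rfloor$ random parities. Their expected total variation distance from uniform tends to $0$, by the leftover hash lemma applied to the typical noise vectors. In both cases the entropy statement holds on average over the forms, and Markov's inequality gives it with probability tending to $1$.

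Now let $W\in\mathcal S$. Since $H(W)\ge11\kappa$, there is a block with $t+2\kappa\le H(W)<t+3\kappa$. As $0\le\chi'\le2$, Lemma~\ref{lem:regen}.ii gives
\[
r-\kappa\ge\chi(H(W))-11\kappa\ge H(W^-).
\]
So both \eqref{eq:dec} and \eqref{eq:hash} apply to this block. Let $\tilde U_j=T_j+a_{m_1+j}$, and consider the three conditionings
\[
\mathcal F_j=(Y,S_1,S_2,\tilde U_1^{j-1}),\qquad\mathcal G_j=(Y,V,S_2,T_1^{j-1}),\qquad\mathcal H_j=(Y,V,T_1^{j-1}).
\]
Here $\mathcal G_j$ is equivalent both to $(\mathcal F_j,V)$ and to $(\mathcal H_j,S_2)$. By the chain rule,
\begin{align*}
\sum_jI(\tilde U_j;V\mid\mathcal F_j)&\le H(V\mid Y_A,S_1)=o(m),\\
\sum_jI(\tilde U_j;S_2\mid\mathcal H_j)&\le m_2-H(S_2\mid Y_B,X_{B_0})=o(m).
\end{align*}
Let $\Theta_j$ and $\Theta_j^*$ be the conditional means of $(-1)^{\tilde U_j}$ given $\mathcal F_j$ and $\mathcal H_j$. Comparing each with the conditional mean given $\mathcal G_j$, Pinsker's inequality yields $\sum_j\E(\Theta_j-\Theta_j^*)^2=o(m)$. Since $\psi$ is uniformly continuous,
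\[
\sum_j\big|\E\psi(\Theta_j)-\E\psi(\Theta_j^*)\big|=o(m),
\]
uniformly in $W$.

Given $V$, the bits $\tilde U_j$ and $T_j$ differ by a known constant. Hence $\E\psi(\Theta_j^*)$ is the value of $\sigma$ for the corresponding bit-channel of $J$. By Lemma~\ref{lem:regen}.i, it is at least $0.06$ for at least $k/\ell_0$ indices. So for large $m$ we have $\E\psi(\Theta_j)\ge0.03$ for at least $\kappa m/(2\ell_0)\ge b\ell$ indices. None of these forms is deleted, since a deleted form has $\Theta_j=\pm1$. Their bit-channels belong to $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $G$ satisfying Lemmas~\ref{lem:fast} and~\ref{lem:slow}. Iterating \eqref{eq:fast} and using \eqref{eq:gap} gives $I(W)-R_n\le N^{-1/2+5\alpha}$ for every BEC. Part i follows by taking $\alpha$ small.

Let $W$ not be an erasure channel. Since $\GA$ is a block of $G$, Lemma~\ref{lem:regen}.i shows that $\Pr[W_{n_1}\in\mathcal S]>0$ for some $n_1$. By Lemmas~\ref{lem:slow} and~\ref{lem:regen}.ii, for $n\geq n_1$,
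\[
\E[I_nH_n]\ge\gamma\,b^{\,n-n_1}\Pr[W_{n_1}\in\mathcal S].
\]
For $\ell>1/b$, \eqref{eq:gap} now gives $\mu(G,W)\ge\ln\ell/\ln(1/b)$.
\end{proof}

\section{Discussion}

The product structure is essential in Theorem~\ref{thm:product}. By Lemmas~\ref{lem:fast} and~\ref{lem:slow}, the matrices of Theorem~\ref{thm:gap}, applied once with $\ell\to\infty$, polarize every BEC and no channel in $\mathcal S$. Also, Theorem~\ref{thm:product} does not say that a product with $\sum_n\delta(G_n)<\infty$ fails on each individual channel. Part ii gives this, for $0<I(W)<1$, after finitely many initial factors are dropped.

The lower bounds on scaling exponents do not depend on the threshold $N^{-2}$. Any information set whose Bhattacharyya parameters sum to at most $1$ satisfies the left inequality of \eqref{eq:gap} with $2/N$ in place of $2N^{-2}$, which suffices for all of them.

Our constants are far from optimal, and Theorem~\ref{thm:gap} says nothing about the small matrices used in practice. It does show that no function of $\mb(G)$ alone bounds the scaling exponent on any other channel. We do not know whether the factor $\ln(2\mb(G))$ in Theorem~\ref{thm:scaling} is needed.

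\section*{Appendix}

Here we prove the two remaining lemmas. Let $h$ be the binary entropy function, let $h^{-1}$ take values in $[0,\frac12]$, and let $p*q=p(1-q)+q(1-p)$. We use the following theorem.

\begin{theorem}[\cite{WZ}]\label{thm:MGL}
The function $\Phi(x,y)=h(h^{-1}(x)*h^{-1}(y))$ on $[0,1]^2$ is convex in each argument.
\end{theorem}

The next lemma collects standard consequences; see \cite{SSZ,Sas}.

\begin{lemma}\label{lem:combine}
There is an absolute constant $\eta>0$ such that the following hold for $0<x\le\frac12$.
\begin{itemize}
\item[i.] Let the coordinates of an arbitrary random vector $X$ be sent through independent symmetric channels. Replacing each channel by the BSC of the same capacity does not increase $I(X;Y)$.
\item[ii.] If a uniform bit is sent through two independent symmetric channels of capacities at least $x$, then its mutual information with the pair of outputs is at least $(1+\eta)x$.
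\item[iii.] If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, the $X_i$ are bits, and $H(X_i\mid Y_i)\ge x$, then $H(X_1+X_2\mid Y_1,Y_2)\ge(1+\eta)x$.
\end{itemize}
\end{lemma}

\begin{proof}
A symmetric channel is equivalent to a BSC whose crossover probability $p$ is random and known to the receiver. With a Bernoulli$(q)$ input its mutual information is $\E[h(q*p)-h(p)]$. For a given $\E h(p)$, Theorem~\ref{thm:MGL} shows that this is least when $p$ is constant. Let $Y_{\sim i}$ denote all outputs other than $Y_i$. Since $I(X;Y)=I(X;Y_{\sim i})+I(X_i;Y_i\mid Y_{\sim i})$, the channels can be replaced one at a time. This proves part i.

By part i and degradation, the mutual information in part ii is at least that for two BSCs of capacity $x$, which is $2x-1+\Phi(1-x,1-x)$. By Theorem~\ref{thm:MGL} and the monotonicity of $\Phi$, the entropy in part iii is at least $\Phi(x,x)$. Divide these two bounds by $x$. Both ratios are continuous on $(0,\frac12]$, and both exceed $1$ because $\Phi(y,y)>y$ for $0<y<1$. Both tend to $2$ as $x\to0$, because $1-\Phi(1-x,1-x)=O(x^2)$ and $h(p*p)\sim2h(p)$ as $p\to0$. Their infima therefore exceed $1$.
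\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regen}]
Let $\nu_k=\E\Theta^k$ and $u=\nu_2-\nu_4=\E[\Theta^2(1-\Theta^2)]$. Then $u>0$ unless $W$ is an erasure channel. By continuity, $\psi(x)\le0.015+C_0x^2(1-x^2)$ for some constant $C_0$. Hence $u\ge u_0$ on $\mathcal S$, for an absolute constant $u_0>0$. Passing from $W$ to $W^-$ replaces $\Theta$ by a product of two independent copies, and so squares each $\nu_k$. The channel $W^+$ is equivalent to two independent uses of $W$ with the same input, so passing to $W^+$ squares each $Z_s$.

i. Apply $n'\geq1$ minus steps. The resulting channel has second moment $q=\nu_2^{2^{n'}}\ge u^{2^{n'}}$ and fourth moment $q\tau$, where
\[
q\le\tau=(\nu_4/\nu_2)^{2^{n'}}\le(1-u)^{2^{n'}}.
\]
For $s\in\{\frac14,\frac12\}$ we have $z_s(x)=1-2s(1-s)x^2+O(x^4)$ on $[-1,1]$. So for small $\tau$ this channel has $\ln Z_s=-2s(1-s)q+O(q\tau)$. Now apply $n''$ plus steps, with $n''$ chosen so that $y=2^{n''}q\in[1,2)$. The result has
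\[
\sigma=e^{-3y/8}-e^{-y/2}+O(\tau).
\]
The main term exceeds $0.08$ on $[1,2]$, so $\sigma\ge0.06$ once $n'$ is large. Both $n'$ and $n''$ can be bounded in terms of a lower bound on $u$.

ii. We have $1-h(\frac{1-x}2)=\sum_{k\ge1}w_kx^{2k}$, where the numbers $w_k=1/(2k(2k-1)\ln2)$ sum to $1$. Therefore, on $\mathcal S$,
\[
I(W^-)-I(W)^2=\sum_kw_k\nu_{2k}^2-\Big(\sum_kw_k\nu_{2k}\Big)^2\ge w_1w_2(\nu_2-\nu_4)^2\ge w_1w_2u_0^2 .
\]
This is the first claim, with $\gamma=w_1w_2u_0^2$. The second follows from $I(W^-)\le I(W)$.
\end{proof}

\end{document}
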